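\documentclass[a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\let\mc=\mathcal
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ed}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[Time step restrictions for regularized optimal transport]{Sharp time step restrictions for a mixed finite element discretization of $H^1$-regularized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we show that the unconditional convergence of the Natale--Todeschi scheme for dynamical optimal transport is lost when its $H^1$ regularization is added, and we find the exact threshold. We consider quasiuniform meshes of a convex polytope, piecewise linear dual variables, and densities constrained to be non-negative at all times. The minimizers converge for all $L^2$ data if and only if $\tau=O(h)$, and the minimal values if and only if $\tau=O(h^2)$. If $\tau/h$ is unbounded, then for generic $L^2$ data the regularized interpolation between \emph{any} two densities in $L^{3/2}$ is a limit point of the discrete densities. We also give a counterexample for the variant in which only the averages of the density over each time step are non-negative.
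\end{abstract}

\maketitle

\section{Introduction}

When optimal transport is used to reconstruct a physical field between two observations, it is common to penalize the roughness of the interpolation (see \cite{hug,NT} for the role of regularization in this context). A natural penalty is the Dirichlet energy. Given two probability densities $\rho_0,\rho_1$ on a domain $D$ and $\alpha>0$, one then solves
\begin{equation}\label{eq:problem}
\inf_{\rho,m}\left\{\int_0^1\!\!\int_D \frac{|m|^2}{2\rho}+\frac\alpha2|\nabla\rho|^2\,;\ \partial_t\rho+\dv m=0,\ \rho(0)=\rho_0,\ \rho(1)=\rho_1\right\},
\end{equation}
with no flux through $\partial D$. The observations themselves need not be smooth: on a convex domain the infimum is finite as soon as they belong to $L^{3/2}(D)$.

For $\alpha=0$ this is the formulation of Benamou and Brenier \cite{BB}, which Papadakis, Peyr\'e and Oudet \cite{PPO} discretized on staggered grids. Lavenant \cite{Lav} gave conditions under which such discretizations converge for arbitrary data, with no relation between the time step $\tau$ and the mesh size $h$. Rates were later obtained, for other schemes, in \cite{NTfv} for smooth solutions and in \cite{IL} for arbitrary measures. Running costs depending on the density are explicitly left outside the theory of \cite{Lav}.

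Natale and Todeschi \cite{NT} introduced a mixed finite element scheme and proved that, for $\alpha=0$, it converges unconditionally. They also proposed a discretization of the Dirichlet term in \eqref{eq:problem}, in the setting of $L^2$ data, and left open its convergence under mesh refinement \cite[Section 7]{NT}. We know of no later result on this question, positive or negative.

At the continuous level, \eqref{eq:problem} is one of the generalized Schr\"odinger problems of Gentil, L\'eonard and Ripani \cite{GLR} and of Monsaingeon, Tamanini and Vorotnikov \cite{MTV}, since the Dirichlet energy is a multiple of the squared Wasserstein slope of $\int\rho^{3/2}$. We borrow this point of view to identify limits of discrete solutions.

\subsection{Contributions and structure of the paper}

We determine how far the convergence theorem of \cite{NT} extends to \eqref{eq:problem} with $L^2$ data. We keep its assumptions on the scheme: a convex polytope, quasiuniform meshes, uniform time steps, piecewise linear dual variables, and the constraint $\rho\ge0$ at all times. For a sequence of discretizations there are three regimes (Theorems \ref{th:conv} and \ref{th:fail}).
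\begin{enumerate}
\item If $\tau=O(h^2)$, minimal values and minimizers converge for all $L^2$ data.
\item If $\tau=O(h)$ but $\tau/h^2$ is unbounded, the values are unbounded for some data, yet the minimizers converge for all $L^2$ data.
\item If $\tau/h$ is unbounded, then for Baire-generic $L^2$ data the solution of \eqref{eq:problem} for every pair of endpoints in $L^{3/2}$ is a limit point of the discrete densities. Wrong limits also occur for data bounded above and away from zero.
\end{enumerate}

The last regime comes from the interaction between the positivity constraint and the exact time integration of the penalty. This integration rewards a density that, after one step, has a narrow trough wherever the datum has a narrow ridge. A non-negative density can have such troughs only if there is enough mass around them. Ridges of arbitrarily small total mass can therefore attract all the mass to a prescribed configuration in a single step, and we prove that the evolution then restarts from there.

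The algorithm implemented in \cite{NT} imposes positivity only on the average of the density over each step. We show that this variant is not unconditionally convergent either (Theorem \ref{th:relaxed}), but we do not find the exact threshold for its minimizers. For the constrained scheme, the trapezoidal rule restores unconditional convergence of minimizers for $L^2$ data (Remark \ref{rem:trap}).

Section \ref{sec:notation} fixes the notation. Sections \ref{sec:cont} and \ref{sec:fe} collect what we need on the continuous problem and on the finite element spaces. The results are stated in Section \ref{sec:discrete}, and the counterexamples are constructed in Sections \ref{sec:fail} and \ref{sec:relaxed}. The convergence proofs are given in the appendix.

\section{Notation}\label{sec:notation}

The set $D\subset\mathbb R^d$, $d\in\{2,3\}$, is a compact convex polytope and $\Omega\coloneqq[0,1]\times D$. After a dilation, which only changes $\alpha$, we may assume $|D|=1$. We write $\|\cdot\|$ for the norm of $L^2(D)$ and $\la\cdot,\cdot\ra$ for its inner product and for the pairing of measures with functions. The set of probability measures on $D$ is $\mc P$, and $\mc P^p\coloneqq\mc P\cap L^p(D)$. We give $\mc P^2$ the $L^2$ metric, for which it is complete.

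For a measure $g$ of total mass zero, $\|g\|_*$ is the supremum of $\la g,\psi\ra$ over $1$-Lipschitz functions $\psi$. On $\mc P$, both the distance $\|\mu-\nu\|_*$ and the Wasserstein distance $W_2$ metrize weak convergence. Unless stated otherwise, the constants $c,C>0$ depend only on $D$, $\alpha$ and the mesh constant in \eqref{eq:mesh}.

\section{Dynamical formulation of the regularized problem}\label{sec:cont}

A \emph{curve} on an interval $I$ is a pair $\sigma=(\rho,m)$ solving the continuity equation with no flux through $\partial D$, with $\rho:I\to\mc P$ continuous. Its energy is
\[
\mc E(\sigma)\coloneqq\int_I A(\rho,m)+\frac\alpha2\|\nabla\rho\|^2\,\ed t,\qquad
A(\rho,m)\coloneqq\int_D\frac{|m|^2}{2\rho}=\sup_{b\in C^1(D)^d}\la m,b\ra-\frac12\la\rho,|b|^2\ra .
\]
Let $\mc V_T(\mu_0,\mu_1)$ be the infimum of $\mc E$ over curves on $[0,T]$ from $\mu_0$ to $\mu_1$. Curves can be reversed and concatenated. A dilation of time by a factor $\gamma$ multiplies the energy by at most $\max(\gamma,1/\gamma)$.

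The functional $U(\rho)\coloneqq\frac43\sqrt\alpha\int_D\rho^{3/2}$ is lower semicontinuous and geodesically convex on $(\mc P,W_2)$. Its slope is finite exactly on $H^1(D)$, where it equals $\sqrt\alpha\|\nabla\rho\|$, and its minimal subdifferential is $\xi=\sqrt{\alpha/\rho}\,\nabla\rho$ \cite[Section 10.4]{AGS}. If $m=\rho v$ and $|\cdot|_t$ is the norm of $L^2(\rho(t))$, we thus have $\mc E=\frac12\int(|v|_t^2+|\xi|_t^2)\,\ed t$. We use the following facts from \cite[Sections 2.4, 4.3, 8.4, 10.1 and 11.2]{AGS}, in which $v$ is the velocity of minimal norm.
\begin{itemize}
\item[(U1)] Along a curve of finite energy on a compact interval, $U(\rho(t))$ is finite and absolutely continuous, with derivative $\int_D\xi\cdot v\,\rho$.
\item[(U2)] Along such a curve, for $\mu\in\mc P$ and a.e.\ $t$,
\[
\tfrac12\tfrac{\ed}{\ed t}W_2^2(\rho(t),\mu)\le U(\mu)-U(\rho(t))+W_2(\rho(t),\mu)\,|v+\xi|_t .
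\]
This is the formula for the derivative of $W_2^2$ combined with the subdifferential inequality.
\item[(U3)] The gradient flow of $U$ from $\mu$ has energy at most $U(\mu)$, and its slope at time $t$ is at most $W_2(\mu,1)/t$.
\end{itemize}

\begin{proposition}[cf.\ \cite{MTV}]\label{prop:cont}
The value $\mc V_T(\mu_0,\mu_1)$ is finite if and only if $\mu_0,\mu_1\in\mc P^{3/2}$, and then the minimizer is unique. Moreover,
\begin{equation}\label{eq:Vbound}
\mc V_T(\mu_0,\mu_1)\le U(\mu_0)+U(\mu_1)+C\qquad\text{for }\tfrac12\le T\le1 .
\end{equation}
\end{proposition}

\begin{proof}
Necessity follows from (U1). By (U3), the gradient flow from $\mu_j$ reaches at time $1/8$ a density $a$ with $\|a\|_{H^1}\le C$. Take $w$ with zero normal trace, $\dv w=a-1$ and $\|w\|\le C$. The curve $((1-s^2)a+s^2,2sw)$, $s\in[0,1]$, joins $a$ to $1$ with bounded energy. We run it in time $1/8$ and rest at $1$ for the remaining time, which gives \eqref{eq:Vbound}. Existence follows from the direct method. Uniqueness follows from the strict convexity of the Dirichlet term in $\rho$, and of $A$ in $m$.
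\end{proof}

For $T=1$ we denote the minimizer by $\sigma[\mu_0,\mu_1]$ and its density by $\rho[\mu_0,\mu_1]$. Our discrete solutions will have unbounded energy, so we need to recognize this minimizer without a bound near the endpoints.

\begin{lemma}\label{lem:local}
Let $\sigma$ be a curve on $(0,1)$ which, on every compact subinterval, has finite energy and is a minimizer between its endpoints. Suppose that $\rho(t)$ converges weakly to $\mu_0\in\mc P^{3/2}$ as $t\to0$ and to $\mu_1\in\mc P^{3/2}$ as $t\to1$. Then $\sigma=\sigma[\mu_0,\mu_1]$.
\end{lemma}

\begin{proof}
For $s<1/4$ and $t>3/4$, (U1) gives
\begin{equation}\label{eq:square}
\mc E(\sigma|_{[s,t]})=\frac12\int_s^{1/2}|v+\xi|_r^2\,\ed r+\frac12\int_{1/2}^t|v-\xi|_r^2\,\ed r+U(\rho(s))+U(\rho(t))-2U(\rho(\tfrac12)).
\end{equation}
Comparing with \eqref{eq:Vbound}, we find $J\coloneqq\int_0^{1/2}|v+\xi|_r^2\,\ed r<\infty$. Let $\omega(t)\coloneqq\sup_{s\le t}W_2(\rho(s),\mu_0)$. By (U2), for $t\le1/2$,
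\[
\frac12W_2^2(\rho(t),\mu_0)+\int_0^tU(\rho(s))\,\ed s\le tU(\mu_0)+\omega(t)\sqrt{tJ}.
\]
The right-hand side is non-decreasing, so $\omega(t)=O(\sqrt t)$, and then $\int_0^tU(\rho)=O(t)$. Hence $U(\rho(s))$ is bounded along a sequence $s\to0$. The same holds at $t=1$, and \eqref{eq:square} gives $\mc E(\sigma)<\infty$.

Now join $\rho(s)$ to $\rho(1-s)$ by following $\sigma$ backwards to $\mu_0$, then $\sigma[\mu_0,\mu_1]$, then $\sigma$ backwards from $\mu_1$. After a dilation of time, this competitor shows that $\mc E(\sigma|_{[s,1-s]})\le\mc V_1(\mu_0,\mu_1)+o(1)$ as $s\to0$.
\end{proof}

\section{Mixed finite element setting}\label{sec:fe}

We use the spaces of \cite{NT}. Let $\mc T_h$ be a conforming mesh of $D$ by simplices or parallelotopes, with maximal diameter $h$ and
\begin{equation}\label{eq:mesh}
h^d\le C_{mesh}|T|\qquad\forall\,T\in\mc T_h .
\end{equation}
Let $Q_h$ be the space of piecewise constants, $\Pi$ the $L^2$ projection onto it, and $\mc P_h\coloneqq\mc P\cap Q_h$. Let $H_0(\dv)$ be the space of fields in $H(\dv;D)$ with zero normal trace. The space $V_h\subset H_0(\dv)$ is the lowest order Raviart--Thomas space or, on simplices, possibly the space $\mc{BDM}_1$. The space $X_h$ consists of discontinuous functions that are affine on each simplex, or multilinear on each parallelotope.

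We recall two standard facts \cite{BBF}. First, for smooth compactly supported $w$, the canonical interpolant satisfies $\dv\Pi_{V_h}w=\Pi\dv w$ and converges to $w$ in $L^2$. Second,
\begin{equation}\label{eq:infsup}
\text{each $g\in Q_h$ of mean zero equals $\dv w$ for some $w\in V_h$ with }\|w\|\le C\|g\|.
\end{equation}
For $w\in H_0(\dv)$, let $M_hw$ be the field of $V_h$ closest to $w$ in $L^2$ among those with divergence $\Pi\dv w$. The linear maps $M_h:H_0(\dv)\to L^2$ are uniformly bounded by \eqref{eq:infsup}. By density, $M_hw\to w$ in $L^2$ for all $w\in H_0(\dv)$.

The discrete action and the discrete gradient $\nabla^h:Q_h\to V_h$ are defined by
\begin{gather*}
A_h(\rho,m)\coloneqq\sup\big\{\la\rho,a\ra+\la m,b\ra\,;\ (a,b)\in X_h^{d+1},\ a+\tfrac12|b|^2\le0\big\},\\
\la\nabla^hg,w\ra=-\la g,\dv w\ra\qquad\forall\,w\in V_h .
\end{gather*}
We set $G(g)\coloneqq\|\nabla^hg\|^2$. We also use the form $[f,g]\coloneqq h^{d-2}\sum_{T\sim L}(f_T-f_L)(g_T-g_L)$, where the sum runs over the pairs of cells that share a facet.

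\begin{lemma}\label{lem:fe}
The following properties hold.
\begin{enumerate}
\item For $\rho\in\mc P_h$ and $m\in V_h$ we have $cA(\rho,m)\le A_h(\rho,m)\le A(\rho,m)$ and $\|m\|_{L^1}^2\le CA_h(\rho,m)$. For any Lipschitz field $b$,
\begin{equation}\label{eq:dual}
A_h(\rho,m)\ge\la m,b\ra-\tfrac12\la\rho,|b|^2\ra-h\operatorname{Lip}(b)\|m\|_{L^1}.
\end{equation}
\item For $g\in Q_h$ we have $c[g,g]\le G(g)\le C[g,g]\le Ch^{-2}\|g\|^2$. Both $\|g-\int g\|$ and the total variation of $g$ are at most $CG(g)^{1/2}$. For $f\in H^1(D)$, $G(\Pi f)\le\|\nabla f\|^2$.
\item For $g\in\mc P_h$ we have $\|g\|\le C(1+G(g))^{3/10}$. If $g_h\in\mc P_h$ and $G(g_h)$ is bounded as $h\to0$, a subsequence converges in $L^2$ to an element of $H^1(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The bound $A_h\le A$ is immediate. On a cell where $\rho>0$, take $b=\gamma m/\rho$ and $a=-\frac12\max_T|b|^2$, with $\gamma$ small. Where $\rho=0$, take $b=\gamma m$ with $\gamma\to\infty$. Equivalence of norms on polynomials gives $A_h\ge cA$, and the $L^1$ bound follows by the Cauchy--Schwarz inequality. For \eqref{eq:dual}, test with $(-\frac12|\Pi b|^2,\Pi b)$.

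(2) The quantity $\la\nabla^hg,w\ra$ is the sum over the facets of the jump of $g$ times the flux of $w$. This gives $G(g)\le C[g,g]$. For the converse, take the Raviart--Thomas field whose fluxes are $h^{d-2}$ times the jumps. The Poincar\'e inequality follows from \eqref{eq:infsup}, and the bound on the total variation from the Cauchy--Schwarz inequality. Finally, $\nabla^h\Pi f$ is the $L^2$ projection of $\nabla f$ onto $V_h$.

(3) The total variation of $g^2$ is at most $C\|g\|G(g)^{1/2}$. By interpolation and the embedding $BV\subset L^{3/2}$,
\[
\|g\|^{8/3}\le\|g\|_{L^3}^2\le C\|g\|\big(G(g)^{1/2}+\|g\|\big)\le C\|g\|(1+G(g))^{1/2}.
\]
Bounds in $BV$ and $L^3$ give compactness in $L^2$. The limit is in $H^1$ because
\begin{equation}\label{eq:grad}
\la\nabla^hg_h,\Pi_{V_h}w\ra=-\la g_h,\dv w\ra
\end{equation}
for every smooth compactly supported $w$.
\end{proof}

\section{Discrete dynamical formulation and main results}\label{sec:discrete}

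Let $\tau=1/N$. From now on, superscripts on densities and momenta are time indices. A \emph{path} with $\ell$ steps consists of $\rho^0,\dots,\rho^\ell\in\mc P_h$ and $m^1,\dots,m^\ell\in V_h$ such that
\[
\rho^i-\rho^{i-1}+\tau\dv m^i=0 .
\]
We identify it with a pair $\sigma=(\rho,m)$, where $\rho$ is piecewise affine and $m$ is piecewise constant in time. In a \emph{relaxed path} we only require that $\rho^i\in Q_h$ and $\bar\rho^i\coloneqq(\rho^{i-1}+\rho^i)/2\in\mc P_h$. The energy is $E(\sigma)\coloneqq\sum_ie_i$, where $e_i\coloneqq\tau A_h(\bar\rho^i,m^i)+R_i(\rho)$ and
\[
R_i(\rho)\coloneqq\frac\alpha2\int_{(i-1)\tau}^{i\tau}G(\rho(t))\,\ed t=\frac{\alpha\tau}6\Big(G(\rho^{i-1})+\la\nabla^h\rho^{i-1},\nabla^h\rho^i\ra+G(\rho^i)\Big).
\]
The sum $R\coloneqq\sum_iR_i$ is the regularization term of \cite[Section 7.2]{NT}. Note that
\begin{equation}\label{eq:Requiv}
R_i(\rho)\le\frac{\alpha\tau}4\big(G(\rho^{i-1})+G(\rho^i)\big)\le3R_i(\rho).
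\end{equation}

The discrete problem is
\begin{equation}\label{eq:discrete}
\min\{E(\sigma)\,;\ \sigma\text{ is a path with $N$ steps from }\Pi\rho_0\text{ to }\Pi\rho_1\}.
\end{equation}
For $\alpha=0$, this is the problem whose convergence is proved in \cite[Theorem 5.4]{NT}. The \emph{relaxed problem} is the same minimization over relaxed paths, as in \cite[Sections 6 and 7]{NT}. Both have minimizers for $N\ge2$: sublevel sets are compact, and a path through the constant density has finite energy.

In the first two theorems we fix a sequence of meshes satisfying \eqref{eq:mesh} and of time steps, with $h_n,\tau_n\to0$. We denote by $\sigma_n$ any minimizer of \eqref{eq:discrete}.

\begin{theorem}\label{th:conv}
Let $\rho_0,\rho_1\in\mc P^2$, and let $G_n\coloneqq G(\Pi\rho_0)+G(\Pi\rho_1)$ on the $n$th mesh.
\begin{enumerate}
\item If $\tau_n^2G_n\to0$, then $\sigma_n$ converges weakly, as a measure on $\Omega$, to $\sigma[\rho_0,\rho_1]$. This is the case for all data in $\mc P^2$ if $\tau_n=O(h_n)$.
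\item We have $E(\sigma_n)\to\mc V_1(\rho_0,\rho_1)$ if and only if $\tau_nG_n\to0$. This is the case for all data in $\mc P^2$ if and only if $\tau_n=O(h_n^2)$.
\end{enumerate}
\end{theorem}

In particular, no restriction is needed for data in $H^1(D)$. Our main result shows that for $L^2$ data the condition $\tau_n=O(h_n)$ cannot be weakened.

\begin{theorem}\label{th:fail}
Suppose that $\sup_n\tau_n/h_n=\infty$.
\begin{enumerate}
\item There is a residual set of data $(\rho_0,\rho_1)\in\mc P^2\times\mc P^2$ with the following property. For every $\nu_0,\nu_1\in\mc P^{3/2}$, the densities of a subsequence of $\sigma_n$ converge weakly on $\Omega$ to $\rho[\nu_0,\nu_1]$.
\item There are $M=M(D)$ and data with $\frac12\le\rho_0,\rho_1\le M$ for which the densities of a subsequence converge weakly to $\rho[\nu_0,\nu_1]$, for some bounded $\nu_0,\nu_1$ with $\nu_0\ne\rho_0$.
\end{enumerate}
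\end{theorem}

\begin{theorem}\label{th:relaxed}
Consider a family of meshes satisfying \eqref{eq:mesh}, with $h$ arbitrarily small, and let $\rho_1=1$. There are $\rho_0\in\mc P^2$ with $\rho_0\ge\frac12$, meshes from this family with $h_n\to0$, and time steps $\tau_n\to0$, such that no subsequence of the densities of relaxed minimizers converges weakly to $\rho[\rho_0,\rho_1]$.
\end{theorem}

The limits in the first two theorems are identified by the following proposition. Its proof and that of Theorem \ref{th:conv} are in the appendix. Moving mass over a fixed distance in one step costs an energy of order $1/\tau$, and the proposition says that any smaller energy is harmless.

\begin{proposition}\label{prop:key}
Let $k_n\ge0$ be integers with $k_n\tau_n\to0$. Let $\sigma_n$ be a path on $[k_n\tau_n,1-k_n\tau_n]$ which minimizes $E$ between its endpoints. Suppose that these endpoints converge weakly to $\nu_0,\nu_1\in\mc P^{3/2}$ and that $\tau_nE(\sigma_n)\to0$. Then $\sigma_n$, extended by zero, converges weakly on $\Omega$ to $\sigma[\nu_0,\nu_1]$.
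\end{proposition}

\section{Loss of the initial and final data}\label{sec:fail}

\subsection{An alternating mode}

Let $\lambda\coloneqq2-\sqrt3$. The sequences $(-\lambda)^{\pm i}$ solve
\begin{equation}\label{eq:rec}
z^{i-1}+4z^i+z^{i+1}=0,\qquad 0<i<N .
\end{equation}
They are familiar from the $L^2$ projection onto linear splines \cite{Cie}. If $z^0,\dots,z^N\in Q_h$ solve \eqref{eq:rec}, then expanding the quadratic form $R$ shows that $R(\rho)-R(\rho-z)$ depends only on $z$, $\rho^0$ and $\rho^N$. Therefore \eqref{eq:discrete} and the relaxed problem keep their minimizers if $E$ is replaced by
\begin{equation}\label{eq:renorm}
\widetilde E(\sigma)\coloneqq\sum_{i=1}^N\kappa_i+\tau R(\rho-z),\qquad\kappa_i\coloneqq A_h(\bar\rho^i,\tau m^i),
\end{equation}
which differs from $\tau E$ by a constant.

For small $\theta>0$, let $\chi$ be a smooth function of $x_1$ with $0\le\chi\le1$, $|\nabla\chi|\le2/(\theta^2\tau)$ and
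\[
\chi=1\ \text{ if }\operatorname{dist}(x_1,\theta\tau\mathbb Z)\le\theta^2\tau,\qquad
\chi=0\ \text{ if }\operatorname{dist}(x_1,\theta\tau\mathbb Z)\ge2\theta^2\tau .
\]
Its support consists of stripes of total volume at most $C\theta$. They are so close together that a lower bound on them propagates to the rest of $D$.

\begin{lemma}\label{lem:stripes}
Let $\nu\ge0$ be Lipschitz, $h<\theta^2\tau$, and $u\in Q_h$ with $u\ge\Pi(\nu\chi)$. Then
\[
\|(\Pi\nu-u)_+\|_{L^1}\le C\theta\tau\big(G(u)^{1/2}+\|\nu\|_{W^{1,\infty}}\big).
\]
\end{lemma}

\begin{proof}
The function $y\coloneqq(\Pi\nu-u)_+$ is at most $\max\nu$, and it vanishes on every cell meeting a hyperplane $x_1\in\theta\tau\mathbb Z$. Consider the chords of $D$ parallel to the first axis. On almost every chord longer than $\theta\tau$, the integral of $y$ is at most $\theta\tau$ times its variation along the chord. The shorter chords contribute at most $C\theta\tau\max\nu$ in total. We conclude by Lemma \ref{lem:fe}(2).
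\end{proof}

\subsection{Prescribing the state after one step}

Let $\mu_0,\mu_1,\nu_0,\nu_1$ be strictly positive Lipschitz probability densities on $D$. In this subsection constants may depend on them, but not on $\theta$. Set
\[
q_j\coloneqq\lambda^{-1}\nu_j\chi,\qquad\mu_j^\theta\coloneqq\Big(1-\int q_j\Big)\mu_j+q_j,\qquad j=0,1 .
\]
For small $\theta$ and $\tau$ we have $\mu_j^\theta\in\mc P^2$ and
\begin{equation}\label{eq:q}
c\theta\le\int q_j\le C\theta,\qquad\|q_j\|+\|\mu_j^\theta-\mu_j\|\le C\theta^{1/2},\qquad G(\Pi q_j)\le C\theta^{-3}\tau^{-2}.
\end{equation}
For a path with $N$ steps and $\nu=(\nu_0,\nu_1)$, define
\[
\Gamma_k(\sigma;\nu)\coloneqq\|\rho^k-\nu_0\|_*+\|\rho^{N-k}-\nu_1\|_*+\tau\sum_{i=k+1}^{N-k}e_i .
\]

\begin{proposition}\label{prop:jump}
Fix a sufficiently small $\theta$ and let $k=\lceil\theta^{-1/4}\rceil$. Let $\tau\to0$ and $h/\tau\to0$. For each $(h,\tau)$ take any data $\rho_j\in\mc P^2$ with $\|\rho_j-\mu_j^\theta\|\le h^3$, and any minimizer $\sigma$ of \eqref{eq:discrete}. Then $\limsup\Gamma_k(\sigma;\nu)\le C\theta^{1/8}$.
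\end{proposition}

\begin{proof}
We use \eqref{eq:renorm} with $z^i\coloneqq(-\lambda)^i\Pi q_0+(-\lambda)^{N-i}\Pi q_1$. The errors $\Pi(\rho_j-\mu_j^\theta)$ and the terms $\lambda^{N/2}\Pi q_j$ tend to zero both in $L^\infty$ and in the seminorm $G^{1/2}$.

Let $p_j\coloneqq(\mu_j+\nu_j)/2$, and let $\varphi_j$ solve $\dv(p_j\nabla\varphi_j)=\mu_j-\nu_j$ with Neumann conditions. Since $D$ is convex and $p_j$ is Lipschitz and positive, $\varphi_j\in H^2(D)$ \cite[Section 3.2]{Gri}. Set $K_j\coloneqq\frac12\int p_j|\nabla\varphi_j|^2$.

\emph{Step 1: an upper bound.} Let $\omega^i$ be affine in $i$, with $\omega^1=\nu_0$ and $\omega^{N-1}=\nu_1$. Consider the competitor with the prescribed endpoints and
\[
\hat\rho^i\coloneqq\Big(1-\int z^i\Big)\Pi\omega^i+z^i,\qquad0<i<N .
\]
Since $\lambda q_0\le\nu_0$, we have $\hat\rho^1\ge\lambda(\int q_0)\Pi\nu_0-o(1)\ge0$. For $2\le i\le N/2$ we have $\omega^i\ge\nu_0/2$ and $z^i\ge-\lambda^2\Pi\nu_0-o(1)$, so $\hat\rho^i\ge\Pi\nu_0/4$. The second half is symmetric. The quantities $G(\hat\rho^i-z^i)$ are bounded for $0\le i\le N$, so $\tau R(\hat\rho-z)\to0$.

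In the steps $2,\dots,N-1$ the averaged density is at least $c$, and
\[
\|\hat\rho^i-\hat\rho^{i-1}\|\le C\tau+C\theta^{1/2}(\lambda^i+\lambda^{N-i}).
\]
With the momenta given by \eqref{eq:infsup}, these steps contribute at most $C(\tau+\theta)$ to $\sum\kappa_i$.

In the first step the averaged density is at least $(1-C\theta)\Pi p_0-o(1)$. We take for $\tau\hat m^1$ the field $M_h(p_0\nabla\varphi_0)$ plus a correction from \eqref{eq:infsup}, whose norm is at most $C\theta^{1/2}+o(1)$. This step contributes at most $K_0+C\theta^{1/2}+o(1)$. Treating the last step in the same way, we obtain for the minimizer
\begin{equation}\label{eq:upper}
\widetilde E(\sigma)\le K_0+K_1+C\theta^{1/2}+o(1).
\end{equation}

\emph{Step 2: the minimizer jumps.} Let $u\coloneqq\rho^1-z^1$. By \eqref{eq:upper} and \eqref{eq:Requiv}, $\tau^2G(u)\le C$. Since $\rho^1\ge0$, we have $u\ge\Pi(\nu_0\chi)-o(1)$. Lemma \ref{lem:stripes}, applied to $u$ plus a vanishing constant, gives $\|(\nu_0-u)_+\|_{L^1}\le C\theta+o(1)$. Now $\|z^1\|_{L^1}\le C\theta$, and $\rho^1$ has the same mass as $\nu_0$. Hence
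\begin{equation}\label{eq:pinned}
\|\rho^1-\nu_0\|_{L^1}+\|\rho^0-\mu_0\|_{L^1}\le C\theta+o(1).
\end{equation}

\emph{Step 3: the jumps use almost all the energy.} Let $\psi$ be the mollification at scale $\theta^{1/2}$ of an $H^2$ extension of $\varphi_0$. Since $H^2\subset L^\infty\cap W^{1,6}$,
\[
\|\nabla(\psi-\varphi_0)\|^2\le C\theta,\qquad\|\psi\|_{L^\infty}\le C,\qquad\|\nabla\psi\|_{L^\infty}^2\le C\theta^{-1/2}.
\]
We use \eqref{eq:dual} with $b=\nabla\psi$, then the continuity equation and \eqref{eq:pinned}:
\begin{align*}
\kappa_1&\ge\la\rho^1-\rho^0,\psi\ra-\tfrac12\la\bar\rho^1,|\nabla\psi|^2\ra-o(1)\\
&\ge\la\nu_0-\mu_0,\psi\ra-\tfrac12\la p_0,|\nabla\psi|^2\ra-C\theta^{1/2}-o(1)\\
&=K_0-\tfrac12\la p_0,|\nabla(\psi-\varphi_0)|^2\ra-C\theta^{1/2}-o(1).
\end{align*}
The same argument applies to $\kappa_N$. Subtracting from \eqref{eq:upper}, we get
\begin{equation}\label{eq:rest}
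\sum_{i=2}^{N-1}\kappa_i+\tau R(\rho-z)\le C\theta^{1/2}+o(1).
\end{equation}

\emph{Step 4: conclusion.} By Lemma \ref{lem:fe}(1) and \eqref{eq:rest},
\[
\|\rho^k-\rho^1\|_*\le C\sum_{i=2}^k\kappa_i^{1/2}\le C(k\theta^{1/2})^{1/2}+o(1)\le C\theta^{1/8}+o(1),
\]
and likewise at the other end. Moreover, $R_i(\rho)\le2R_i(\rho-z)+2R_i(z)$, and \eqref{eq:q} gives
\[
\tau\sum_{i=k+1}^{N-k}R_i(z)\le C\lambda^{2k}\theta^{-3}\le C\theta^{1/2}.
\]
Together with \eqref{eq:pinned} and \eqref{eq:rest}, these bounds prove the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:fail}}

We pass to fixed data by a Baire category argument. After extracting a subsequence, we may assume $h_n/\tau_n\to0$. For a pair $\nu$ and an integer $l\ge3$, say that the data have property $P(\nu,l)$ if there are $n\ge l$ and $k\le1/(l\tau_n)$ such that $\Gamma_k(\sigma_n;\nu)\le1/l$ for every minimizer $\sigma_n$.

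Let $\mu$ and $\nu$ be pairs of positive Lipschitz densities. By Proposition \ref{prop:jump}, if $\theta$ is small and then $n$ is large, all data within $h_n^3$ of $\mu^\theta$ have property $P(\nu,l)$. By \eqref{eq:q}, $\mu^\theta$ is arbitrarily close to $\mu$. So the set of data with property $P(\nu,l)$ has dense interior in $\mc P^2\times\mc P^2$.

(1) Intersect these interiors over all $l$ and over a countable, weakly dense family of pairs $\nu$. This gives a residual set. Take data in it, and any target $(\nu_0,\nu_1)$. Choose pairs $\nu^{(l)}$ of the family converging to the target, and let $n_l,k_l$ be given by $P(\nu^{(l)},l)$. Restrictions of minimizers are minimizers, so Proposition \ref{prop:key} applies to $\sigma_{n_l}$ with $k_l$ steps removed at each end. On the removed steps the density has total mass at most $2/l$, and the claim follows.

(2) Fix two balls $B_1,B_2\subset D$ of equal volume at distance $\delta>0$, and $M$ with $\lambda(M|B_1|-1)\ge1$. In the complete space $Y\coloneqq\{\rho\in\mc P^2\,;\ \frac12\le\rho\le M\}$, the Lipschitz densities $\mu$ with $\frac12<\mu<M$ on $D$ are dense.

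For such a $\mu$ and $i=1,2$, let $\nu$ be the normalization of $(M-\mu)\zeta$. Here $\zeta$ is Lipschitz, $0<\zeta\le1$, $\zeta=1$ on $B_i$, and $\zeta$ is so small elsewhere that $\nu(B_i)\ge3/4$. Then $\nu\le\lambda(M-\mu)$, so $\mu^\theta\in Y$ for small $\theta$. The two choices of $\nu$ are at distance at least $\delta/2$, so one of them satisfies $\|\nu-\mu\|_*\ge\delta/4$.

Consider the data in $Y\times Y$ that have property $P(\nu,l)$ for some pair $\nu$ bounded by $M$ with $\|\nu_0-\rho_0\|_*\ge\delta/8$. We have shown that this set has dense interior for each $l$. Take data in the intersection, extract a weakly convergent subsequence of the corresponding pairs $\nu^{(l)}$, and conclude as in (1). \qed

\section{Relaxing the positivity constraint}\label{sec:relaxed}

For relaxed paths, the stripes force the value of $\bar\rho^2$ instead of $\rho^1$. Moreover, Proposition \ref{prop:key} is not available. We therefore construct an exactly optimal jump in two steps, after which the remaining kinetic energy is bounded.

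Write the interior of $D$ as $\{f_1>0,\dots,f_r>0\}$ with $f_i$ affine. Define
\[
\varphi_1\coloneqq\varepsilon\exp\Big(-\sum_i1/f_i\Big),\qquad\varphi_2\coloneqq\tfrac12\varphi_1-\tfrac18|\nabla\varphi_1|^2 ,
\]
extended by zero. These functions are smooth, analytic inside $D$, and not identically zero. Hence the open set $D'$ on which $\partial_1\varphi_1\,\partial_1\varphi_2\neq0$ has full measure in $D$.

Let $\Phi^j_s$ be the flow of $\frac12\nabla\varphi_j$, and let $S_jg\coloneqq\int_0^\infty e^{-s}(\Phi^j_s)_\#g\,\ed s$. For small $\varepsilon$, the operator $S_j$ is bounded on $C^0(D)$ and on $C^1(D)$. It preserves mass, and $p=S_jg$ solves $p+\frac12\dv(p\nabla\varphi_j)=g$. Given a $C^1$ probability density $u_0=\mu$, set $p_j\coloneqq S_ju_{j-1}$ and $u_j\coloneqq2p_j-u_{j-1}$. Then
\begin{equation}\label{eq:twostep}
p_j=\tfrac12(u_{j-1}+u_j),\qquad u_j-u_{j-1}+\dv(p_j\nabla\varphi_j)=0,\qquad j=1,2 .
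\end{equation}

We call $\mu$ \emph{admissible} if $\|\mu\|<2$ and if $\mu>\frac12$ and $|p_j-1|<\frac1{16}$ on $D$. We fix $\varepsilon$ so small that $\mu=1$ is admissible and $\nabla\varphi_1\cdot\nabla\varphi_2\ge0$. For admissible $\mu$ we have $u_2=\mu+2(p_2-p_1)>\frac14$, $\|u_2\|\le3$, and
\begin{equation}\label{eq:shift}
\la p_2-\mu,\varphi_1\ra=\int p_1|\nabla\varphi_1|^2+\frac12\int p_2\nabla\varphi_1\cdot\nabla\varphi_2\ge c_0\coloneqq\frac12\|\nabla\varphi_1\|^2 .
\end{equation}

\begin{lemma}\label{lem:relaxed}
There is a constant $C_0$ with the following property. For every admissible $\mu$ and $\delta>0$, there are $\tau<\delta$, a mesh of the family with $h<\delta$, and an admissible $\mu'$ with $\|\mu'-\mu\|<\delta$, such that for all $\rho_0\in\mc P^2$ with $\|\rho_0-\mu'\|\le h^3$, every relaxed minimizer from $\Pi\rho_0$ to $1$ satisfies
\[
\la\rho(t)-\mu,\varphi_1\ra\ge c_0-C_0\sqrt t\qquad\text{for }2\tau\le t\le1 .
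\]
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $\mu$ or $\delta$. Fix $\tau<\min(\delta,\frac1{64})$ with $\tau\sum_{j=0}^2\|\nabla u_j\|^2\le1$. Fix $\zeta\in C_c^\infty(D')$ with $0\le\zeta<1$ and $\|(1-\zeta)p_2\|_{L^1}\le\tau$. The numbers
\[
\gamma_i\coloneqq(-\lambda)^i\,\frac{1-\lambda^{2(N-i)}}{1-\lambda^{2N}}
\]
solve \eqref{eq:rec}, with $\gamma_0=1$ and $\gamma_N=0$. They satisfy $\gamma\coloneqq-(\gamma_1+\gamma_2)/2>0.09$, and $(\gamma_{i-1}+\gamma_i)/2>-0.01$ for $i\ge3$. Set
\[
q\coloneqq\gamma^{-1}\zeta p_2\chi,\qquad\mu'\coloneqq\Big(1-\int q\Big)\mu+q,\qquad z^i\coloneqq\gamma_i\Pi q .
\]
Near the support of $\zeta$, both flows cross the stripes with speed bounded below. So a trajectory spends a time $O(\theta)$ in the support of $q$ during any unit time interval, uniformly in its starting point. Hence $S_1q$ and $S_2q$ tend to zero uniformly as $\theta\to0$. For small $\theta$, it follows that $\mu'$ is admissible and $\|\mu'-\mu\|<\delta$. Below, $o(1)$ refers to the limit $h\to0$ followed by $\theta\to0$.

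\emph{Upper bound.} Let $\omega^j\coloneqq\Pi u_j$ for $j\le2$, with momenta $\tau^{-1}M_h(p_j\nabla\varphi_j)$ in the first two steps. Write $\omega^2=\frac14+\frac34a$ with $a\in\mc P_h$, and apply Lemma \ref{lem:connect} to $a$ and $1$. This gives a path $\omega^2,\dots,\omega^N=1$ with $\omega^i\ge\frac14$ and energy at most $C$.

As a competitor take $\hat\rho^0=\Pi\rho_0$ and $\hat\rho^i=\omega^i+z^i-\int z^i$ for $i\ge1$. By \eqref{eq:infsup}, the momenta need corrections of size $o(1)$ in $L^2$. For $i\ge3$ we have $\bar z^i\ge-\frac18$, so the averaged density is at least $\bar\omega^i/4$. In the first two steps the averaged densities are at least $(1-\max\zeta)/2$, and they converge in $L^2$ to $p_1$ and $p_2$. Also $R(\hat\rho-z)\le C$. With $K\coloneqq\frac12\sum_j\int p_j|\nabla\varphi_j|^2$, a relaxed minimizer thus satisfies
\begin{equation}\label{eq:upper2}
\widetilde E(\sigma)\le K+C\tau+o(1).
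\end{equation}

\emph{Lower bound.} The function $u\coloneqq\bar\rho^2-\bar z^2$ satisfies $u\ge\Pi(\zeta p_2\chi)$ and $\tau^2G(u)\le C$. By Lemma \ref{lem:stripes} and the equality of masses, $\|\bar\rho^2-p_2\|_{L^1}\le2\tau+o(1)$. The definition of $\varphi_2$ makes $\rho^1$ cancel in the following sum:
\[
\sum_{j=1}^2\Big(\la\rho^j-\rho^{j-1},\varphi_j\ra-\tfrac12\la\bar\rho^j,|\nabla\varphi_j|^2\ra\Big)
=\la\bar\rho^2,2\varphi_2-\tfrac12|\nabla\varphi_2|^2\ra-\la\rho^0,\varphi_1+\tfrac14|\nabla\varphi_1|^2\ra .
\]
For $(u_0,u_1,u_2)$ this expression equals $K$, by \eqref{eq:twostep}. For the minimizer it is therefore at least $K-C\tau-o(1)$.

Apply \eqref{eq:dual} with $b=\nabla\varphi_1$ in the first step and $b=\nabla\varphi_2-s\nabla\varphi_1$ in the second, where $0\le s\le1$. Since $\nabla\varphi_1\cdot\nabla\varphi_2\ge0$, we get
\[
\kappa_1+\kappa_2\ge K-C\tau-s\la\tau m^2,\nabla\varphi_1\ra-Cs^2-o(1).
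\]
Choose $\theta$, and then $h$, so that all the terms $o(1)$ are at most $\tau$, and compare with \eqref{eq:upper2}. The choice $s=0$ gives $\sum_{i\ge3}\kappa_i\le C\tau$, hence $\|\rho(t)-\rho^2\|_*\le C\sqrt t$ for $t\ge2\tau$. The choice $s=\sqrt\tau$ gives
\[
\la\rho^2-\bar\rho^2,\varphi_1\ra=\tfrac12\la\tau m^2,\nabla\varphi_1\ra\ge-C\sqrt\tau .
\]
The claim now follows from \eqref{eq:shift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:relaxed}]
Start from $\mu_1=1$ and $\delta_1=\frac12$. Apply Lemma \ref{lem:relaxed} to $\mu_n$ and $\delta_n$ to obtain $\tau_n$, $h_n$ and $\mu_{n+1}$, and set $\delta_{n+1}\coloneqq2^{-n-1}\min_{l\le n}h_l^3$. Then $\mu_n$ converges in $L^2$ to some $\rho_0\ge\frac12$, and $\|\rho_0-\mu_{n+1}\|\le h_n^3$ for all $n$. If a subsequence of the densities converged to $\rho=\rho[\rho_0,1]$, we would have $\la\rho(t)-\rho_0,\varphi_1\ra\ge c_0-C_0\sqrt t$ for a.e.\ $t$. This contradicts $\rho(0)=\rho_0$.
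\end{proof}

\appendix

\section{Proofs of Proposition \ref{prop:key} and Theorem \ref{th:conv}}

We first construct paths of controlled energy. The quadratic time profile in the next lemma is the device used in \cite{Lav} to move mass into empty cells.

\begin{lemma}\label{lem:ramp}
Let $a,b\in\mc P_h$ and $w\in V_h$ with $\dv w=a-b$. For each $\ell\ge1$ there is a path with $\ell$ steps from $a$ to $b$ whose energy is at most
\[
\frac{8A(b,w)}{\ell\tau}+C\ell\tau\big(G(a)+G(b)\big).
\]
\end{lemma}

\begin{proof}
Let $s_i=(i/\ell)^2$, $\rho^i=(1-s_i)a+s_ib$ and $\tau m^i=(s_i-s_{i-1})w$. Use $\bar\rho^i\ge s_ib/2$ and $(s_i-s_{i-1})^2\le4s_i/\ell^2$.
\end{proof}

Let $H(a)\coloneqq\int a\log a\ge0$. For $s\ge h^2$ and $a\in Q_h$, define $u=J_sa\in Q_h$ by
\[
\la u,g\ra+s[u,g]=\la a,g\ra\qquad\forall\,g\in Q_h .
\]
If $a\in\mc P_h$, then $u\in\mc P_h$ by the discrete maximum principle. A cell $T$ has at most $2d$ neighbours, and $|T|\le sh^{d-2}$. The equation on $T$ therefore gives $u_L\le(2d+1)u_T$ for $L\sim T$. In particular $u>0$.

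Let $w$ be the Raviart--Thomas field with flux $sh^{d-2}(u_T-u_L)$ from $T$ to $L$. Then $\dv w=a-u$. Since neighbouring values of $u$ are comparable, $A(u,w)\le Cs^2[u,\log u]$. Taking $g=\log u$ and $g=u$, and using $\la a,\log u\ra\le H(a)$, we obtain
\begin{equation}\label{eq:resolvent}
A(u,w)\le Cs\big(H(a)-H(u)\big),\qquad sG(u)\le C\big(\|a\|^2-\|u\|^2\big).
\end{equation}

\begin{lemma}\label{lem:layer}
Let $\beta\ge1$ and $\delta\ge\tau+h^2$. There is a linear $L^2$ contraction $S$ of $Q_h$, with $\|Sg-g\|^2\le C\beta\delta G(g)$, for which the following holds. Each $a\in\mc P_h$ is joined to $u=Sa$ by a path of duration between $\delta/4$ and $\delta$, with energy at most
\[
C\Big(\beta\big(H(a)-H(u)\big)+\beta^{-1}\big(\|a\|^2-\|u\|^2\big)+(\tau+h^2/\beta)G(a)\Big).
\]
Moreover, $G(u)\le C\|a\|^2/(\beta\delta)$.
\end{lemma}

\begin{proof}
Let $\ell_0=\lceil h^2/(\beta\tau)\rceil$, and let $r\ge1$ be the largest integer with $(2^r-1)\ell_0\tau\le\delta$. For $0\le j<r$ set $s_j=\beta2^j\ell_0\tau$ and $u_{j+1}=J_{s_j}u_j$, where $u_0=a$. Join $u_j$ to $u_{j+1}$ in $2^j\ell_0$ steps by Lemma \ref{lem:ramp}. By \eqref{eq:resolvent} this costs at most
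\[
C\beta\big(H(u_j)-H(u_{j+1})\big)+C\beta^{-1}s_j\big(G(u_j)+G(u_{j+1})\big).
\]
Use \eqref{eq:resolvent} again, together with $s_j=2s_{j-1}$. The sum telescopes, apart from the term $C\ell_0\tau G(a)$. The bound on $G(u)$ follows from $s_{r-1}\ge\beta\delta/4$. For the properties of $S=\prod_jJ_{s_j}$, diagonalize $[\cdot,\cdot]$ and use $0\le1-\prod_j(1+s_jx)^{-1}\le\min(1,\beta\delta x)$ for $x\ge0$.
\end{proof}

\begin{lemma}\label{lem:connect}
Let $\tau+h^2\le\frac1{32}$ and $\ell\tau\ge\frac14$. Let $a,b\in\mc P_h$ and $\mc G\coloneqq G(a)+G(b)$. There is a path with $\ell$ steps from $a$ to $b$ whose energy is at most
\[
C\big(\tau\mc G+\|a\|^{10/9}+\|b\|^{10/9}\big)\le C\big(1+\tau\mc G+\mc G^{1/3}\big).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:layer} with $\delta=\frac1{32}$ and $\beta=\|a\|\ge1$. Since $H(a)\le2\log\|a\|$ and $h^2G(a)\le C\|a\|^2$, the cost is at most $C(\tau G(a)+\|a\|^{10/9})$, and $G(u)\le C\|a\|$. By Lemma \ref{lem:ramp} and \eqref{eq:infsup}, we then reach the density $1$ in $\lceil\delta/\tau\rceil$ steps at cost $CG(u)$. Do the same from $b$, and rest at $1$ in between. The last inequality is Lemma \ref{lem:fe}(3).
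\end{proof}

The next two lemmas compare discrete and continuous energies as $h_n,\tau_n\to0$, with no relation between the two.

\begin{lemma}\label{lem:liminf}
Let $\sigma_n=(\rho_n,m_n)$ be paths on $[0,T_n]$, with $T_n\to T>0$ and bounded energy. A subsequence converges weakly to a curve $\sigma$ on $[0,T]$ with $\mc E(\sigma)\le\liminf E(\sigma_n)$. Along it, $\|\rho_n(t_n)-\rho(t)\|_*\to0$ whenever $t_n\to t$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:fe}(1), $\int\|m_n\|_{L^1}^2\,\ed t$ is bounded. So the $\rho_n$ are uniformly $\frac12$-H\"older in time for $\|\cdot\|_*$, which gives compactness. The step averages $\bar\rho_n$ have the same limit, and the continuity equation passes to the limit. For the kinetic term, integrate \eqref{eq:dual} in time with a $C^1$ field $b(t,x)$, pass to the limit, and take the supremum over $b$. For the other term, \eqref{eq:grad} shows that $\nabla^h\rho_n$ converges weakly in $L^2$ to $\nabla\rho$.
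\end{proof}

\begin{lemma}\label{lem:limsup}
Let $a_n,b_n\in\mc P_{h_n}$ converge in $L^2$ to $a,b$, with $G(a_n)+G(b_n)$ bounded, and let $\ell_n\tau_n\to T>0$. There are paths with $\ell_n$ steps from $a_n$ to $b_n$ whose energies satisfy $\limsup E\le\mc V_T(a,b)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:fe}(3), $a,b\in H^1(D)$. Let $\sigma$ be optimal for $\mc V_T(a,b)$. As in \cite{Lav}, we regularize it with the Neumann heat semigroup $e^{s\Delta}$. This semigroup decreases the Dirichlet energy, and it is a contraction for $W_2$ because $D$ is convex \cite{AGS,ASZ}.

Given a small $\varepsilon>0$, choose $s>0$ with $\|e^{s\Delta}a-a\|+\|e^{s\Delta}b-b\|\le\varepsilon$. Then $\tilde\rho\coloneqq(1-\varepsilon)e^{s\Delta}\rho+\varepsilon$ is the density of a curve $(\tilde\rho,\tilde m)$ with energy at most $\mc E(\sigma)$. The density $e^{s\Delta/2}\rho$ is bounded and has finite kinetic energy, so it lies in $H^1(0,T;H^1(D)')$. Hence $\tilde\rho\in H^1(0,T;H^1(D))$. Since $\tilde\rho$ is bounded, also $\tilde m\in L^2(0,T;H_0(\dv))$.

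Reserve $\lceil\sqrt\varepsilon/\tau_n\rceil$ steps at each end, and dilate this curve to fit the remaining steps. Discretize it by taking $\Pi\tilde\rho$ at the nodes and by applying $M_h$ to the step averages of $\tilde m$. This defines a path. The densities are at least $\varepsilon$, densities and momenta converge in $L^2$, and $G(\Pi f)\le\|\nabla f\|^2$. So the upper limit of its energy is at most $(1+O(\sqrt\varepsilon))\mc E(\sigma)$.

On the reserved steps use Lemma \ref{lem:ramp} and \eqref{eq:infsup}. Since $\limsup\|a_n-\Pi\tilde\rho(0)\|=O(\varepsilon)$ and $\Pi\tilde\rho(0)\ge\varepsilon$, and likewise at the other end, they cost $O(\sqrt\varepsilon)$ in the limit. A diagonal argument concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
\emph{Step 1: decay of the energy away from the ends.} We drop the index $n$ and number the steps from $1$ to $\ell$. Let $F(k)\coloneqq\sum_{i=k+1}^{\ell-k}e_i$ and $\Delta_k\coloneqq F(k)-F(k+1)$. By \eqref{eq:Requiv}, $G(\rho^k)+G(\rho^{\ell-k})\le C\Delta_k/\tau$. For $k\tau\le\frac18$, minimality and Lemma \ref{lem:connect} give
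\[
F(k)\le C_1\big(1+\Delta_k+(\Delta_k/\tau)^{1/3}\big).
\]
As long as $F(k)\ge3C_1$, we thus have $\Delta_k\ge cF(k)$ or $\Delta_k\ge c\tau F(k)^3$. In the second case $F(k+1)^{-2}\ge F(k)^{-2}+c\tau$. One of the two cases occurs for at least half of the indices below $k$, so
\begin{equation}\label{eq:decay}
F(k)\le e^{-ck}F(0)+C(k\tau)^{-1/2},\qquad1\le k\le1/(8\tau).
\end{equation}

\emph{Step 2: the endpoints are attained.} By Lemma \ref{lem:fe}(1), $\sum_{i=k+1}^{2k}\tau\|m^i\|_{L^1}\le C(k\tau F(k))^{1/2}$. We sum over $k=1,2,4,\dots$, add the first step, and use \eqref{eq:decay}. For $t\le\frac18$, the mass of $|m|$ within time $t$ of either end is then at most
\[
C(\tau F(0))^{1/2}+Ct^{1/4},
\]
and $\tau F(0)\to0$ by assumption. Hence $\sigma_n$ is bounded as a measure, and a subsequence converges weakly to some $\sigma$ which does not charge $\{0,1\}\times D$. By \eqref{eq:decay} and Lemma \ref{lem:liminf}, $\sigma$ is a curve of locally finite energy on $(0,1)$. Moreover, $\|\rho(t)-\nu_0\|_*+\|\rho(1-t)-\nu_1\|_*\le Ct^{1/4}$.

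\emph{Step 3: local minimality.} For $s\in(0,\frac12)$ let $s_n=\tau_n\lfloor s/\tau_n\rfloor$. By \eqref{eq:decay} and Fatou's lemma, for a.e.\ $s$ there is a further subsequence along which $G(\rho_n(s_n))+G(\rho_n(1-s_n))$ is bounded. By Lemma \ref{lem:fe}(3), these two densities converge in $L^2$ to $\rho(s)$ and $\rho(1-s)$. Minimality of $\sigma_n$ and Lemmas \ref{lem:liminf} and \ref{lem:limsup} give
\[
\mc E(\sigma|_{[s,1-s]})\le\mc V_{1-2s}(\rho(s),\rho(1-s)).
\]
By Lemma \ref{lem:local}, $\sigma=\sigma[\nu_0,\nu_1]$. Since the limit is unique, the whole sequence converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
For any $f\in H^1(D)$, Lemma \ref{lem:fe}(2) gives $hG(\Pi\rho_j)^{1/2}\le h\|\nabla f\|+C\|\rho_j-f\|$. Hence $h_n^2G_n\to0$ for all data in $\mc P^2$. In particular, $\tau_n=O(h_n)$ implies $\tau_n^2G_n\to0$, and $\tau_n=O(h_n^2)$ implies $\tau_nG_n\to0$.

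(1) By Lemma \ref{lem:connect}, $\tau_nE(\sigma_n)\le C(\tau_n+\tau_n^2G_n+\tau_nG_n^{1/3})\to0$. Apply Proposition \ref{prop:key} with $k_n=0$.

(2) Along any subsequence of bounded energy, Lemma \ref{lem:liminf} shows that the energy of the steps $2,\dots,N-1$ has lower limit at least $\mc V_1(\rho_0,\rho_1)$. Since $e_1+e_N\ge c\tau_nG_n$, this proves the lower bound on the values and the necessity of $\tau_nG_n\to0$.

Suppose now that $\tau_nG_n\to0$. Apply Lemma \ref{lem:layer} to $\Pi\rho_j$, with $\beta=1$ and a small fixed $\delta$. Along a subsequence of any given subsequence, $S\Pi\rho_j$ converges in $L^2$, with $G$ bounded, to some $u_j^\delta$. For every $f\in H^1(D)$,
\[
\|u_j^\delta-\rho_j\|\le2\|\rho_j-f\|+C\sqrt\delta\,\|\nabla f\| .
\]
So $u_j^\delta\to\rho_j$ in $L^2$ as $\delta\to0$. Since $H$ is continuous on $\mc P^2$, the upper limit $\eta(\delta)$ of the total energy of the two paths tends to zero with $\delta$.

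By Lemma \ref{lem:liminf}, we may assume that these paths converge to curves from $\rho_j$ to $u_j^\delta$, of total energy at most $\eta(\delta)$. We reverse and concatenate them with $\sigma[\rho_0,\rho_1]$ and dilate time. For $1-2\delta\le T\le1$ this gives
\[
\mc V_T(u_0^\delta,u_1^\delta)\le(1+C\delta)\big(\mc V_1(\rho_0,\rho_1)+\eta(\delta)\big).
\]
Joining the two discrete paths by Lemma \ref{lem:limsup} and letting $\delta\to0$, we obtain $\limsup E(\sigma_n)\le\mc V_1(\rho_0,\rho_1)$.

Finally, suppose that $\tau_n/h_n^2$ is unbounded. If $g$ takes independent random signs on the cells, the mean of $[g,g]$ is at least $ch^{-2}$. So the seminorms $g\mapsto(\tau_nG(\Pi g))^{1/2}$ are not uniformly bounded on the unit ball of $L^\infty(D)$. By the Banach--Steinhaus theorem, they are unbounded at some $g\in L^\infty(D)$. For $\rho_0=1+\varepsilon(g-\int g)$ with $\varepsilon$ small, $\tau_nG_n$ and hence $E(\sigma_n)$ are unbounded.
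\end{proof}

\begin{remark}[Trapezoidal rule]\label{rem:trap}
Replace $R_i$ by $\frac{\alpha\tau}4(G(\rho^{i-1})+G(\rho^i))$. Then the minimizers of \eqref{eq:discrete} converge for all data in $\mc P^2$, with no relation between $\tau$ and $h$.

Indeed, Lemmas \ref{lem:ramp}--\ref{lem:liminf} remain valid by \eqref{eq:Requiv}, and so does Lemma \ref{lem:limsup}, because $\tilde\rho$ is continuous with values in $H^1(D)$. Hence Proposition \ref{prop:key} holds for the new energy. The terms $G(\rho^0)$ and $G(\rho^N)$ are now constants and can be dropped. Go from $\Pi\rho_j$ to $J_s\Pi\rho_j$ in one step, with $s=\tau+h^2$, and use Lemma \ref{lem:connect} in between. By \eqref{eq:resolvent}, the remaining energy is $O(1+h^2/\tau)=o(1/\tau)$. For a minimizer, $\tau m^1$ and $\tau m^N$ therefore tend to zero in $L^1$, and Proposition \ref{prop:key} applies with $k_n=1$.
\end{remark}

\end{document}
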